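# Adaptive Sparsification for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular function minimization in the evaluation oracle model. Given an integer-valued submodular function on $n$ elements and a bound $M$ on its absolute values, we compute an exact minimizer with high probability using $\tilde O(n+M^{12})$ queries. The previous pseudopolynomial bound, due to Axelrod, Liu and Sidford, is $\tilde O(nM^2)$. The new bound is optimal up to polylogarithmic factors for $2\le M\le n^{1/12}$. The algorithm optimizes over a random sample and a few exceptional elements, while each remaining element learns to follow the sample. Learning is cheap because whenever the sampled elements follow many different trajectories, the tolerance for placing them can be increased at no cost.

**Keywords and phrases** Submodular function minimization, query complexity, adaptive sparsification, multiplicative weights

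## 1 Introduction

Minimizing a submodular function is a basic problem of combinatorial optimization, and the number of function values needed to solve it is still unknown.

Let $\mathcal N$ be a set of $n$ elements and let $f:2^{\mathcal N}\to\mathbb R$. Write $f(e\mid X)=f(X+e)-f(X)$. The function is *submodular* if $f(e\mid X)\ge f(e\mid X')$ whenever $X\subseteq X'\subseteq\mathcal N-e$. Cut functions of directed graphs and hypergraphs are examples. So is $X\mapsto\operatorname{rank}_1(X)+\operatorname{rank}_2(\mathcal N\setminus X)$ for two matroids, whose minimum is the size $k$ of a largest common independent set [9].

**Submodular function minimization.** We are given an oracle for the values of $f$ and want a set attaining $\mathrm{OPT}=\min_Xf(X)$. The ellipsoid method solves this problem in polynomial time [11]. When $f$ takes integer values in $[-M,M]$, $O(n^2\log(nM))$ queries suffice [15]. Jiang [14] obtained $O(n^2\log n)$ queries for arbitrary values, and Ene and Nguyen [10] achieved this bound in polynomial time.

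Fewer queries suffice when $M$ is small. Chakrabarty, Lee, Sidford and Wong [6] used $O(nM^3\log n)$ queries, and Axelrod, Liu and Sidford [2] used $\tilde O(nM^2)$. Here and below, $\tilde O(\cdot)$ hides factors polylogarithmic in $n$ and $M$. Both bounds are nearly linear only for polylogarithmic $M$.

In the other direction, $\Omega(n)$ queries are necessary even for $M=2$ and with randomization (cf. [13]). For each $X^*$, the submodular function $\min(1,|X\setminus X^*|)+\min(1,|X^*\setminus X|)$ has the unique minimizer $X^*$, and every query has only three possible answers.

**Adaptive sparsification.** Building on Assadi [1], Quanrud [20] showed that a $(1-\epsilon)$-approximate matroid intersection can be found with $\tilde O(n/\epsilon+k^{3/2}/\epsilon^3)$ independence queries. Blikstad and Tu [3] then made the dependence on $k$ linear. In these bounds the rank does not multiply $n$. The reason, as in Clarkson's algorithm [8], is that the spans of a small random sample account for almost all the elements.

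We ask whether the same can be achieved for exact solutions and for general submodular functions. There are two obstacles. Exactness requires $\epsilon<1/k$, which puts $k$ back in front of $n$. Moreover, an evaluation oracle offers no way to ignore the unsampled elements, since every query puts each element either inside or outside the set.

### 1.1 Results

Let $f:2^{\mathcal N}\to\mathbb Z\cap[-M,M]$ be submodular, where the integer $M\ge1$ is given. After doubling $M$ we may assume $f(\emptyset)=0$. We may also assume that $n$ exceeds a large constant, and that $M\le n$, since otherwise [2] uses only $\tilde O(M^3)$ queries. Under these assumptions we prove two statements about the algorithm in Figure 1.

▶ **Lemma 1.** *The algorithm returns a minimizer of $f$ with probability at least $0.98$.*

▶ **Lemma 2.** *With high probability, the algorithm makes $\tilde O(n+M^{12})$ queries.*

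Run the algorithm $O(\log n)$ times, abort any run that exceeds this budget, and keep the best output. This gives the main result.

▶ **Theorem 3.** *Given $M$ and an evaluation oracle for a submodular function $f:2^{\mathcal N}\to\mathbb Z\cap[-M,M]$, an exact minimizer can be computed with high probability using $\tilde O(n+M^{12})$ queries and $\operatorname{poly}(n,M)$ real arithmetic operations.*

Theorem 3 makes the polynomial dependence on $M$ additive. It determines the randomized query complexity to be $\tilde\Theta(n)$ for $2\le M\le n^{1/12}$. It improves polynomially on [2] whenever $M=n^c$ with $0<c<1/10$.

One special case is the dual of matroid intersection, for which [5] uses $\tilde O(n\sqrt k)$ rank queries.

▶ **Corollary 4.** *Given rank oracles for two matroids on $\mathcal N$, the rank $k$ of their intersection and a set $X$ with $\operatorname{rank}_1(X)+\operatorname{rank}_2(\mathcal N\setminus X)=k$ can be computed with high probability using $\tilde O(n+k^{12})$ queries.*

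**Proof.** A maximal common independent set $I$ has $k/2\le|I|\le k$. Truncate both rank functions at $2|I|+1>k$. This changes neither the minimum nor the minimizers, and Theorem 3 applies with $M=O(k)$. ◀

### 1.2 High-level overview of the algorithm and techniques

We place the elements on the real line and measure a placement $Y$ by the Lovász extension $\hat f(Y)$. Adding the indicator vector of a minimizer to $Y$ raises $\hat f$ by at most $\mathrm{OPT}$. So if we repeatedly add a nearly best vector from $[0,1]^{\mathcal N}$, an initial error of $O(M)$ is diluted after $O(M)$ rounds, and some level set of $Y$ is optimal. This is a form of the steepest descent method of discrete convex analysis [18].

**Sparsification.** An element that is spanned both by the elements above it and by those below it, in a sense defined in Section 2, has zero marginal value. Its position is *safe*, and it can be left out of the optimization. We take a random sample and give each sampled element a *width*, placing it at a random end of an interval around its position. Then almost every unsampled element has an interval of safe positions.

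Finding safe positions from scratch in every round would cost about $nM$ queries. However, guesses can be checked in bulk, so we pay essentially only for wrong guesses. Each unsampled element makes its guesses by treating the sampled elements as experts, using the following lemma.

▶ **Lemma 5.** *Consider a sequence of trials with at most $n+1$ experts. In each trial a learner sees a nonzero vector $\gamma\in\mathbb R^m$ and a vector $v(h)\in\mathbb R^m$ for each expert $h$. It guesses a point in a hidden interval $I$. After a mistake it is told either that all of $I$ is below the guess or that all of $I$ is above it.*

*Given $U\ge1$, there is a deterministic learner, using polynomially many operations per trial, with the following guarantee. Suppose the trials can be cut into $P$ blocks, and each block has an expert $h$ and an offset $o\in[-U,U]^m$ such that $\langle\gamma,v(h)+o'\rangle\in I$ throughout the block whenever $\|o'-o\|_\infty\le1$. Then the learner makes $O(P(m^2\log(2mU)+\log n))$ mistakes.*

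**Turning variety into width.** Nothing so far prevents every element from having its own trajectory, in which case no expert is useful. The main idea is to exploit this situation when it arises.

We maintain a hash of each sampled trajectory in $O(\log n)$ dimensions. We also run the descent on several perturbed *replicas* of $Y$ at once, so that each hash coordinate is a direction in which $Y$ can be moved cheaply. Razborov [21] proved that a submodular complexity measure is $O(d)$ on every Boolean function of $d$ variables. His induction turns our cheap directions into a cheap perturbation that shifts each hash cell *independently*. After such a perturbation, almost every element of a small cell is spanned by elements that moved outward, so its interval can be widened for free.

Hence, over any window of time, a typical sampled element either shares a large cell with a good expert or has its width multiplied by $1+1/\operatorname{polylog}(n)$. The second outcome can occur only polylogarithmically often. A union bound over short descriptions, as in [20], transfers this conclusion to the unsampled elements.

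> 1. Compute $R$ and $V=\mathcal N\setminus R$ as in Section 2. Put each element of $V$ in $H$ independently with probability $p=\min(1,M^8/n)$. Let $\mathcal A=R\cup H$, $s=s_01_H$, and $Y^c=0$ for every replica $c$.
> 2. For $t=1,\dots,T$:
>    - **A.** *Place.* In each replica, move every element outside $\mathcal A$ to a safe position. If it has none, add it to $\mathcal A$.
>    - **B.** *Step.* Find a nearly best $x\in[0,1]^{\mathcal A}$ and add $w_cx$ to each $Y^c$.
>    - **C.** For each window ending at $t$, in order of increasing height, run *Hash* and then *Widen*.
> 3. Choose a replica $c$ and $\theta\in[0,wT]$ uniformly at random. Return $\{e:Y^c_e>\theta\}$.

**Figure 1** A randomized algorithm for minimizing an integer-valued submodular function. The parameters and the four operations are defined in Section 3.

**Conclusion.** The sampling principle behind adaptive sparsification extends to exact minimization of general integer-valued submodular functions. We have not optimized the exponent $12$ or the logarithmic factors, and only the number of queries is nearly linear, not the running time. Checking guesses in bulk uses function values, so we do not resolve the question in [20] about exact matroid intersection with independence queries.

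**Organization.** Section 2 develops spans for submodular functions, and Section 3 defines the algorithm. Sections 4 and 5 prove Lemmas 1 and 2. Section 6 proves Lemma 5.

## 2 Spans and anchors

For $y\in\mathbb R^{\mathcal N}$, the Lovász extension is

$$\hat f(y)=\int_0^\infty f(\{y>\theta\})\,d\theta+\int_{-\infty}^0\big(f(\{y>\theta\})-f(\mathcal N)\big)\,d\theta.\tag{1}$$

The *greedy vector* of an ordering of $\mathcal N$ assigns to each element its marginal value on its predecessors. We write $\vee$ and $\wedge$ for coordinatewise maximum and minimum.

▶ **Fact 6** ([17, 6]). *The function $\hat f$ is convex and positively homogeneous, hence subadditive. It satisfies $\hat f(1_X)=f(X)$, $\hat f(y+\alpha\mathbb 1)=\hat f(y)+\alpha f(\mathcal N)$, and $\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y')$. The greedy vector of any ordering by nonincreasing $y$ is a subgradient at $y$. Greedy vectors have $\ell_1$-norm at most $3M$, so $\hat f$ is $3M$-Lipschitz in $\ell_\infty$.*

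The next lemma combines the binary search of [6] with radix sort.

▶ **Lemma 7.** *After $n$ initial queries, the greedy vector of any ordering can be computed with $O(M\log^2n)$ queries.*

**Proof.** Compute one greedy vector directly. Radix sort reaches any other ordering in $\lceil\log_2n\rceil$ passes. Each pass moves a set to the front and preserves the order inside and outside that set. Marginal values can only rise in the front part and only fall in the back part. By integrality, at most $6M$ of them change. Two queries give the new sum over any contiguous range, so bisection within each part finds all changes with $O(M\log n)$ queries. ◀

**Two span operators.** We make $f$ monotone by setting aside a few elements, using greedy passes similar to those in [12]. Start with $R_1=R_2=\emptyset$. In one pass, add $e$ to $R_1$ if $f(e\mid R_1)>0$. In another, add $e$ to $R_2$ if $f(e\mid\mathcal N\setminus(R_2+e))<0$. Each addition raises $f(R_1)$ or $f(\mathcal N\setminus R_2)$, so $R=R_1\cup R_2$ has at most $3M$ elements. Let $V=\mathcal N\setminus R$, and for $X\subseteq V$ define

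$$\rho^+(X)=f(X),\qquad\rho^-(X)=f(\mathcal N\setminus X)-f(\mathcal N).$$

Both functions are submodular and vanish on $\emptyset$. They are monotone, since for $e\in V\setminus X$,

$$\rho^+(e\mid X)\ge f(e\mid\mathcal N\setminus(R_2+e))\ge0,\qquad\rho^-(e\mid X)\ge-f(e\mid R_1)\ge0.$$

Their values are therefore integers in $[0,2M]$. Let $\operatorname{span}^\pm(X)=\{e\in V:\rho^\pm(X+e)=\rho^\pm(X)\}$. These are closure operators, and $X'\subseteq\operatorname{span}^\pm(X)$ if and only if $\rho^\pm(X\cup X')=\rho^\pm(X)$.

**Packings.** Suppose some elements of $V$ are given *levels* $\lambda_e$. To *pack them upward*, scan them by nonincreasing level, breaking ties in a fixed order. Put each element in the first of the bins $B_1,\dots,B_\kappa$ whose $\operatorname{span}^+$ does not contain it, and skip the element if there is no such bin (cf. [19]). Here $\kappa=8M+\lceil C\log n\rceil$, and $C$ is a sufficiently large constant.

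The elements placed in bins are *anchors*. Each bin holds at most $2M$ anchors, and at all times every bin spans $B_\kappa$. The packing takes $O(\kappa)$ queries per scanned element. Write $B_i(\beta)$ for the elements of $B_i$ with level at least $\beta$. A *downward* packing is defined in the same way, with $\operatorname{span}^-$ and with the order of the levels reversed.

▶ **Lemma 8.** *Fix an upward packing and keep each anchor independently with probability $1/2$. With probability at least $1-n^{-20}$, the following holds for all $\beta$ and all non-anchors $e\in\operatorname{span}^+(B_\kappa(\beta))$. If $y$ puts every kept anchor at or above its level, then $\hat f(y)$ is nonincreasing in $y_e$ on $(-\infty,\beta]$.*

*The same holds for a downward packing and $\operatorname{span}^-$, with the kept anchors at or below their levels and $\hat f$ nondecreasing in $y_e$ on $[\beta,\infty)$.*

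**Proof.** Fix $\beta$ and reveal the kept elements of $B_1(\beta),B_2(\beta),\dots$ in turn. If those kept so far do not span $B_\kappa(\beta)$, then they do not span the next set $B_i(\beta)$ either. That set then raises their $\rho^+$-value with probability at least $1/2$. This can happen at most $2M$ times. So the kept anchors of level at least $\beta$ span $B_\kappa(\beta)$, except with probability

$$\Pr[\operatorname{Bin}(\kappa,1/2)\le2M]\le e^{-\kappa/8}.$$

It suffices to take a union bound over the at most $2M$ levels that occur in $B_\kappa$.

Let $B$ be this set of kept anchors. Away from ties, the slope of $\hat f$ in $y_e$ is $f(e\mid\{y>y_e\})$. For $y_e<\beta$ this is at most $f(e\mid B)=0$. In the downward case, for $y_e>\beta$ the slope is at least $f(e\mid\mathcal N\setminus(B+e))=0$. ◀

## 3 The algorithm

### 3.1 Parameters and state

Let $D=\lceil C\log n\rceil$ and $b=(4D)^2$. Let $T=b^{L-1}$ be the least power of $b$ that is at least $10^4M$. Set

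$$w=L^2,\qquad s_0=24w,\qquad s_{\max}=s_0T,\qquad Z=(L+2)s_{\max},$$

$$S=2D\lceil\log_2n\rceil,\qquad\Lambda=24wbLDS,\qquad\Gamma=\lceil\log_2T\rceil+1.$$

The numbers $\kappa,T,s_{\max},Z$ are $\tilde O(M)$. The other parameters are polylogarithmic.

For $0\le\ell<L$, cut the rounds $1,\dots,T$ into consecutive *windows of height $\ell$*, each with $b^\ell$ rounds. The windows form a $b$-ary tree with at most $2T$ nodes.

A *replica* is a tuple $c=(\pi_\ell,\tau_\ell,j_\ell)_{0\le\ell<L}$ with $\pi_\ell,\tau_\ell\in\{\pm1\}$ and $j_\ell\in[D]$. The number of replicas is

$$K=(4D)^L=4D\sqrt T=\tilde O(\sqrt M).$$

Each replica has a vector $Y^c\in\mathbb R^{\mathcal N}$ and a step length $w_c=w+L\sum_\ell\pi_\ell$. The step lengths lie in $[0,2w]$ and have average $w$.

All replicas share a vector $s\ge0$ of *widths*, supported on the sample $H$. For uniformly random signs $\sigma\in\{\pm1\}^{\mathcal N}$, define

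$$G(y,s)=\mathbf E_\sigma\,\hat f\big((y_e+\sigma_es_e)_e\big),\qquad\Phi=\frac1K\sum_cG(Y^c,s).$$

The function $G$ is jointly convex, and $G(y,s)\ge\hat f(y)$. Elements of $\mathcal A$ are *active*, and the others are *passive*.

Each $e\in R\cup H$ has registers $d_\ell(e)$ for $0\le\ell\le L$, and $u_{\ell,j}(e)$ for $0\le\ell<L$ and $j\in[D]$. They start at zero and form a vector $v(e)\in\mathbb R^m$, where $m=L+1+LD$. We maintain the invariant

$$Y^c_e=w\,d_L(e)+\sum_{\ell<L}\big(L\pi_\ell\,d_\ell(e)+\tau_\ell\,u_{\ell,j_\ell}(e)\big)=:\langle\gamma_c,v(e)\rangle\qquad(e\in R\cup H).\tag{2}$$

Note that $\|\gamma_c\|_1\le3w$. We write $v_t(e)$ for the registers at the start of round $t$.

### 3.2 The four operations

**Place.** For each replica $c$ in turn, pack $H$ upward with levels $\lfloor Y^c_e+s_e\rfloor$, and pack $H$ downward with levels $\lceil Y^c_e-s_e\rceil+2w$. Let $B^+$ and $B^-$ be the last bins of these packings. For $e\in V$, a point $\beta$ is

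- *too high* if $\beta>Z$ or $e\notin\operatorname{span}^+(B^+(\beta))$;
- *too low* if $\beta<-Z$ or $e\notin\operatorname{span}^-(B^-(\beta))$;
- *safe* otherwise.

The safe points form an interval, possibly empty.

Each passive element $e$ runs its own copy of the learner of Lemma 5, with one trial per pair $(t,c)$. The parameters are $\gamma=\gamma_c$ and $U=2LT$. The experts are the elements of $H$ and a dummy expert with $v\equiv0$.

If the guess is safe, it becomes $Y^c_e$. Otherwise we compute the safe interval, report a side to the learner, and set $Y^c_e$ to any safe point. If there is no safe point, $e$ keeps its current positions and becomes permanently active.

**Step.** Consider the convex function

$$\Psi(x)=\frac1K\sum_cG(Y^c+w_cx,s),\qquad x\in[0,1]^{\mathcal A},$$

where $x$ is extended by zeros. We minimize it using the following standard guarantee.

▶ **Fact 9** ([4, Theorem 6.1]). *Suppose a convex function on $[0,1]^{\mathcal A}$ has unbiased stochastic subgradients of Euclidean norm at most $B$. Then $N$ iterations of projected stochastic subgradient descent give a point with expected additive error at most $B\sqrt{|\mathcal A|/N}$.*

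To obtain a stochastic subgradient, draw $c$ and $\sigma$, compute the corresponding greedy vector by Lemma 7, restrict it to $\mathcal A$, and multiply by $w_c$. Its norm is at most $6wM$. Hence $\tilde O(M^3|\mathcal A|)$ queries give a point $x$ with $\mathbf E\Psi(x)\le\min\Psi+w/100$. Add $w_cx$ to each $Y^c$, and add $x_e$ to every register $d_\ell(e)$.

**Hash**, for a window of height $\ell$. Draw $\epsilon\in\{\pm1\}^D$ uniformly. Let $c^\pm$ denote $c$ with $\pi_\ell$ set to $\pm1$, and let

$$\delta_c=\frac1L\sum_{\ell'\ge\ell}\tau_{\ell'}\epsilon_{j_{\ell'}}\in[-1,1].$$

Simultaneously replace every $Y^c$ by

$$\tfrac{1+\delta_c}2\,Y^{c^+}+\tfrac{1-\delta_c}2\,Y^{c^-}.$$

Add $\epsilon_jd_\ell(e)$ to $u_{\ell',j}(e)$ for all $\ell'\ge\ell$ and all $j$, and then reset $d_\ell(e)$ to zero. This preserves (2).

**Widen**, for a window $W$ of height $\ell$. Given a *scale* $a>0$ and a *shift* $i\in\{0,\dots,S-1\}$, consider the integers $r\equiv i\pmod S$. Call the intervals $[ar,a(r+1))$ *ramps*, and the intervals $[a(r+1),a(r+S))$ *plateaus*.

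Let $s^W_e$ be the width of $e$ at the start of $W$. The *participants* are the elements $e\in H$ with $s^W_e<s_{\max}$. The scale of a participant is the largest power of two that is at most $s^W_e/\Lambda$. All scales lie in a fixed set of $\Gamma$ values. The shift of a participant is the least $i$ for which none of the $D$ numbers $u_{\ell,j}(e)/D$ lies on a ramp. Such a shift exists because $S>D$, as in the shifted grids of [7].

Two participants are in the same *cell* if they have the same scale, the same shift, and the same plateau for every $j$. A cell is *light* if it has at most $M^3$ elements, and *heavy* otherwise. Give each light cell an independent uniform sign.

A *family* is a set of $2D$ replicas that differ only in $(\tau_\ell,j_\ell)$. Consider a family with mean vector $\bar Y$, a scale $a$, and a shift $i$. Let $Q$ be the union of the light cells with this scale and shift. Give each $e\in Q$ the upward level $\bar Y_e+s_e+a/2$ and the downward level $\bar Y_e-s_e-a/2$. For each of the two signs, pack the elements of $Q$ with that sign both upward and downward.

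An element $e\in Q$ *succeeds* if, in all four packings and for every family, it is not an anchor and lies in the span of $B_\kappa(\lambda_e)$. After all these tests, make three updates:

- increase $s_e$ by $a/(2\Gamma S)$ for each successful element $e$ of scale $a$;
- replace every $Y^c$ by the mean of its family;
- reset all $u_{\ell,j}(e)$ to zero.

This also preserves (2).

**Magnitudes.** We always have $|d_\ell(e)|\le T$ and $|u_{\ell,j}(e)|\le LT$. Thus $|Y^c_e|\le3wT$ on $R\cup H$. Once a width reaches $s_{\max}$, only windows that have already begun can increase it, so $s_e\le(L+1)s_{\max}$. It follows that $|Y^c_e|+s_e\le Z$ on $H$, and that $|Y^c_e|\le Z+2wT$ everywhere.

By the Lipschitz bound, the failure events of Lemma 8 therefore contribute at most $n^{-10}$ to any one comparison of values of $G$ below. We call such an error *negligible*.

## 4 Correctness: proof of Lemma 1

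We bound the expected change in $\Phi$ under each operation, conditioned on everything before it.

### 4.1 Place, Step and Hash

▶ **Lemma 10.** *Up to negligible errors, Place does not increase $\Phi$, Step increases it by at most $w(\mathrm{OPT}+1/100)$ in expectation, and Hash does not increase it in expectation.*

**Proof.** Fix a replica and apply Lemma 8 to its two packings. Keep the upward anchors with $\sigma_e=1$ and the downward anchors with $\sigma_e=-1$. Outside the failure events, a safe point minimizes $\hat f$ along the coordinate of a passive element, provided the kept anchors are on the required sides of their levels. This holds during Place, which proves the first claim.

Let $X^*$ be a minimizer of $f$. By subadditivity,

$$G(Y^c+w_c1_{X^*},s)\le G(Y^c,s)+w_c\,\mathrm{OPT}.$$

Each anchor has moved up by an amount in $[0,2w]$, so the kept anchors are still on the required sides of their levels. We may therefore return the passive elements, one at a time, to their safe positions $Y^c_e$ without increasing $\hat f$. Thus $\Psi(1_{X^*\cap\mathcal A})\le\Phi+w\,\mathrm{OPT}$ up to a negligible error. This proves the second claim.

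The third claim follows from the convexity of $G$, since $\mathbf E\delta_c=0$. ◀

### 4.2 Independent signs from a few directions

The induction in the next proof is Razborov's [21], applied to real vectors.

▶ **Lemma 11.** *Let $q:\mathbb R^{\mathcal N}\to\mathbb R_{\ge0}$ satisfy $q(0)=0$, $q(\alpha\mathbb 1\pm g)=q(g)$, and $q(g\vee g')+q(g\wedge g')\le q(g)+q(g')$. Let $g^1,\dots,g^D$ have $q(g^j)\le\Delta$, and fix a scale $a$. For each shift $i$, group the elements $e$ for which no $g^j_e$ lies on a ramp according to their $D$ plateaus. Then there are random vectors $\varphi^i$ with the following properties.*

*(i) The vector $\varphi^i$ is constant on each group for shift $i$, and these constants are independent and uniform in $\{\pm a/2\}$.*

*(ii) $\frac1S\sum_i\mathbf E\,q(\varphi^i)\le\Delta$.*

**Proof.** Let $\chi_r(g)$ be $g-ar\mathbb 1$ with each entry clipped to $[0,a]$. For any $\alpha$ we have $q(g\wedge\alpha\mathbb 1)+q(g\vee\alpha\mathbb 1)\le q(g)$. Applying this at successive multiples of $a$ gives

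$$\sum_{r\in\mathbb Z}q(\chi_r(g))\le q(g).\tag{3}$$

Write $\bar\psi=a\mathbb 1-\psi$. Then $q(\bar\psi)=q(\psi)$. Since $q\ge0$, the function $q$ is subadditive under each of $\vee$ and $\wedge$.

Fix $i$. For each $j$, label the plateaus that contain an entry of $g^j$ with distinct strings of $\lceil\log_2n\rceil$ bits. For each bit position, let $\psi$ be the maximum of the vectors

$$\chi_r(g^j)\wedge\overline{\chi_{r+S}(g^j)}$$

over the plateaus $[a(r+1),a(r+S))$ whose bit is $1$. An empty maximum is $0$. If $g^j_e$ is on a plateau, then $\psi_e$ is $a$ times the bit of that plateau. Moreover,

$$q(\psi)\le2\sum_{r\equiv i}q(\chi_r(g^j)).$$

List all these vectors as $\psi_1,\dots,\psi_{S/2}$. By (3), the total of their $q$-values over all shifts is at most $2\lceil\log_2n\rceil D\Delta=S\Delta$.

Let $\phi_0$ be $0$ or $a\mathbb 1$ with equal probability. Given independent copies $\phi',\phi''$ of $\phi_{k-1}$, define

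$$\phi_k=(\phi'\wedge\psi_k)\vee\overline{(\phi''\vee\psi_k)}.$$

This vector agrees with $\phi'$ where $\psi_k=a$, and with $\overline{\phi''}$ where $\psi_k=0$. By induction, on the grouped elements it assigns an independent uniform value in $\{0,a\}$ to each pattern of $\psi_1,\dots,\psi_k$. Since $\phi'$ and $\phi''$ have the same distribution,

$$\mathbf E\,q(\phi_k)\le\mathbf E\big[q(\phi_{k-1}\wedge\psi_k)+q(\phi_{k-1}\vee\psi_k)\big]\le\mathbf E\,q(\phi_{k-1})+q(\psi_k).$$

The vectors $\varphi^i=\phi_{S/2}-\frac a2\mathbb 1$ have both required properties. ◀

### 4.3 Widening is free

▶ **Lemma 12.** *Up to a negligible error, Widen does not increase $\Phi$ in expectation.*

**Proof.** Fix a family, with vectors $Y^{j,\pm}$ and mean $\bar Y$. Let $s$ be the widths before the operation. Define

$$\Delta=\frac1{2D}\sum_{j,\pm}G(Y^{j,\pm},s)-G(\bar Y,s),$$

$$q(g)=\frac{G(\bar Y+g,s)+G(\bar Y-g,s)}2-G(\bar Y,s).$$

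By Fact 6, $q$ satisfies the hypotheses of Lemma 11.

Let $g^j=(Y^{j,+}-Y^{j,-})/(2D)$. The vector $\bar Y\pm g^j$ is the mean of the family after $Y^{j,\mp}$ is replaced by a second copy of $Y^{j,\pm}$. Convexity therefore gives $q(g^j)\le\Delta$.

By (2), $g^j_e=u_{\ell,j}(e)/D$ on $H$. So for each scale $a$ and shift $i$, distinct cells lie in distinct groups of Lemma 11. We can thus couple its vector $\varphi=\varphi^{a,i}$ with the algorithm so that, on $Q$, it equals $a/2$ times the sign of the cell.

Consider the two states $(\bar Y+\varphi,s)$ and $(\bar Y-\varphi,s)$. Their average $G$-value is $G(\bar Y,s)+q(\varphi)$. In each state, give every successful $e\in Q$ the center $\bar Y_e$ and the width $s_e+a/2$. We claim that this increases $G$ only negligibly.

Take the first state and fix $\sigma$. Each element that moves goes either up to its upward level or down to its downward level. No anchor of the four packings moves. An element of $Q$ with positive sign and $\sigma_e=1$ sits exactly at its upward level. An element with negative sign and $\sigma_e=-1$ sits exactly at its downward level. Apply Lemma 8 to the upward packing of the positive elements and the downward packing of the negative elements. Outside the failure events, none of the moves increases $\hat f$. The second state is handled by the other two packings.

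Now average the $2\Gamma S$ modified states over all scales and shifts. The terms $\pm\varphi$ cancel, so the average center is $\bar Y$. The average width is exactly the new width vector $s'$. By joint convexity and Lemma 11, up to a negligible error,

$$\mathbf E\,G(\bar Y,s')\le G(\bar Y,s)+\frac1{\Gamma S}\sum_{a,i}\mathbf E\,q(\varphi^{a,i})\le G(\bar Y,s)+\Delta.$$

The right side is the old average of $G$ over the family. Averaging over families completes the proof. ◀

### 4.4 Rounding

Initially $\Phi\le3Ms_0=72wM$. There are $O(T)$ negligible errors, whose total is less than $1$. By Lemmas 10 and 12, at termination

$$\mathbf E\,\Phi\le72wM+wT(\mathrm{OPT}+0.01)+1\le wT(\mathrm{OPT}+0.02).$$

At that time all registers except $d_L$ are zero, so $Y^c_e\in[0,wT]$ for every $e\in R$. For $\theta\ge wT$, the set $\{Y^c>\theta\}$ lies in $V$. For $\theta<0$, its complement lies in $V$. In both ranges the integrand in (1) is a value of $\rho^+$ or $\rho^-$, and is nonnegative. Hence

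$$\int_0^{wT}f(\{Y^c>\theta\})\,d\theta\le\hat f(Y^c)\le G(Y^c,s).$$

The output $X$ therefore has $\mathbf Ef(X)\le\mathrm{OPT}+0.02$. Since $f(X)-\mathrm{OPT}$ is a nonnegative integer, Lemma 1 follows from Markov's inequality.

## 5 Counting queries: proof of Lemma 2

With high probability $|H|=\tilde O(M^8)$, and we assume this below.

### 5.1 Elements of one cell have similar trajectories

The steps $x$ depend on earlier hash signs. We first show that they cannot erase a difference that the hash has already recorded.

▶ **Lemma 13.** *Let $z_0=0$ and $z_k=z_{k-1}+\alpha_k\epsilon_k$ for $1\le k\le N$, where $N\le2T$. Suppose each $\epsilon_k\in\{\pm1\}^D$ is drawn uniformly after $\alpha_k\in\mathbb R$ is chosen. With probability at least $1-n^{-20}$, we have $\|z_k\|_2\le2\|z_N\|_2$ for all $k$.*

**Proof.** When $z_{k-1}\ne0$, put

$$\xi=\frac{\langle z_{k-1},\epsilon_k\rangle}{\|z_{k-1}\|_2\sqrt D},\qquad r=\frac{\alpha_k\sqrt D}{\|z_{k-1}\|_2},\qquad\eta=\frac{2r}{1+r^2},\qquad X_k=\eta\xi+\tfrac3{16}\eta^2.$$

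Otherwise put $X_k=0$. Conditioned on the past, $\mathbf Ee^{\omega\xi}\le e^{\omega^2/(2D)}$ for all $\omega$. So $|\xi|\le1/4$, except with probability $2e^{-D/32}$. In that case

$$\ln\frac{\|z_k\|_2^2}{\|z_{k-1}\|_2^2}=\ln(1+r^2)+\ln(1+\eta\xi)\ge\frac{\eta^2}4+\eta\xi-\eta^2\xi^2\ge X_k.$$

For $\omega=3D/8$, the same moment bound gives $\mathbf Ee^{-\omega X_k}\le1$ conditioned on the past. By Markov's inequality,

$$\Pr[X_{k+1}+\dots+X_N<-\ln4]\le4^{-\omega}.$$

A union bound over $k$ for both kinds of failure proves the lemma. ◀

▶ **Lemma 14.** *With high probability, the following holds whenever $e$ and $h$ share a cell of a window $W$. There is an offset $o\in[-2LT,2LT]^m$ such that, at the start of every round $t\in W$ and for every replica $c$,*

$$\big|Y^c_e-\langle\gamma_c,v_t(h)+o\rangle\big|\le s_e/2.\tag{4}$$

**Proof.** Let $W$ have height $\ell$ and first round $t_0$. During $W$, the vector $z=(u_{\ell,j}(e)-u_{\ell,j}(h))_j$ evolves as in Lemma 13. It takes one step for each window $J\subseteq W$, and the coefficient $\alpha_J$ is the sum of $x_e-x_h$ over the rounds of $J$. Apply Lemma 13 to all windows and all pairs in $H$.

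If $e$ and $h$ share a cell of scale $a$, the final vector $z$ has norm at most $D^{3/2}Sa$. So every sum of consecutive steps of $z$ has norm at most $4D^{3/2}Sa$. In particular, $|\alpha_J|\le4DSa$ for every $J\subseteq W$.

Let $o=v_{t_0}(e)-v_{t_0}(h)$, and consider $v_t(e)-v_t(h)-o$. The registers of height below $\ell$ are zero at $t_0$. Hence each $u$-coordinate of this vector is a coordinate of a sum of consecutive steps of $z$. Each $d$-coordinate is a sum of at most $bL$ coefficients $\alpha_J$. All coordinates are therefore at most $4bLDSa$ in absolute value. By (2), the left side of (4) is at most

$$3w\cdot4bLDSa=\Lambda a/2\le s^W_e/2\le s_e/2.\qquad◀$$

### 5.2 Most sampled elements can be followed

Call $e\in H$ *regular* if it is never an anchor in Place and it succeeds whenever it is in a light cell.

▶ **Lemma 15.** *At most $\tilde O(KM^3)$ elements are ever anchors in Place. With high probability, all but $\tilde O(KM^6)$ elements of $H$ are regular.*

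**Proof.** Place builds $2TK$ packings, each with at most $2M\kappa$ anchors. This proves the first claim.

Now consider one packing in Widen. Scan all of $Q$ in order of level, and call an element *open* if the last bin does not span it at its turn. An element that is not open is spanned by every bin. It is not inserted, whatever its sign, and it passes the test for this packing. So the sign of a cell need only be revealed when we reach its first open element.

With probability $1/2$, that element has the sign being packed and becomes an anchor. There are at most $2M\kappa$ anchors. Hence at most $8M\kappa$ cells contain an open element, except with probability $e^{-M\kappa}$.

Each of these cells has at most $M^3$ elements, and Widen builds $\tilde O(TK)$ packings in total. The number of elements that ever fail is $\tilde O(TK\cdot M\kappa\cdot M^3)=\tilde O(KM^6)$. ◀

For the analysis, choose one *representative* from each heavy cell of each window. The dummy expert also counts as a representative of every window.

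Call $e\in V$ *trackable* if the rounds can be partitioned into at most $P$ windows with the following property. Each of these windows $W$ has a representative $h$ and an offset $o\in[-2LT,2LT]^m$ such that, for all $t\in W$ and all $c$, every point within distance $6w$ of

$$\langle\gamma_c,\lfloor v_t(h)\rfloor+o\rangle\tag{5}$$

is safe for $e$ in trial $(t,c)$. The floor is taken coordinatewise. The number $P$ is a sufficiently large constant times $bL\Lambda\Gamma S\log T$, and is polylogarithmic.

▶ **Lemma 16.** *If the event of Lemma 14 holds, every regular element is trackable.*

**Proof.** Let $e$ be regular, and call a window *bad* if $e$ lies in one of its light cells. Over a bad window, the width of $e$ grows by a factor of at least $1+1/(4\Lambda\Gamma S)$. Widths never decrease, and a bad window starts with a width in $[s_0,s_0T)$. Windows of equal height are disjoint, so there are $O(L\Lambda\Gamma S\log T)$ bad windows.

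Start with the root window, and repeatedly replace a bad window of positive height by its children. The result is a partition into at most $P$ windows. Each of them satisfies (4) for some representative and offset:

- If $e$ is in a heavy cell, use the representative of that cell and Lemma 14.
- If $e$ is not a participant, use the dummy expert and $o=0$, since $|Y^c_e|\le3wT\le s_{\max}/2$.
- If the window is a single round $t$, use the dummy expert and $o=v_t(e)$.

Since $e$ is not an anchor in Place, both last bins span it at its own levels. So every point within $s_e-3w$ of $Y^c_e$ is safe. By (4), every point within $6w$ of (5) is within $s_e/2+9w$ of $Y^c_e$. This is at most $s_e-3w$, because $s_e\ge24w$. ◀

### 5.3 From the sample to the ground set

If $p=1$, there are no passive elements and we may skip this subsection. Assume $p=M^8/n$.

Let $\mathcal F$ be a family of at most $2^N$ subsets of $V$, fixed before $H$ is drawn. For each $F\in\mathcal F$ we have $\Pr[|F\cap H|<p|F|/2]\le e^{-p|F|/8}$. By a union bound, with high probability,

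$$|F|=O\!\left(\frac{|F\cap H|+N+\log n}p\right)\qquad\text{for all }F\in\mathcal F.\tag{6}$$

We apply (6) twice. Each time, $\mathcal F$ consists of the sets defined by *all* possible descriptions of a given length, so it does not depend on $H$.

**Activations.** For the fixed function $f$, all safe intervals are determined by the last bins in Place and their integer levels. These take $\tilde O(TKM)$ bits to describe. Let $F$ be the set of elements of $V$ whose safe interval is empty in some trial. It meets $H$ only in anchors of Place. By Lemma 15 and (6),

$$|F|=\tilde O(KM^3/p)=\tilde O(n/M^4).$$

Only elements of $F$ are ever activated.

**Mistakes.** The set $F'$ of elements that are not trackable is determined by the same data together with the rounded vectors $\lfloor v_t(h)\rfloor$ of the representatives over their windows. Each window has at most $1+|H|/M^3=\tilde O(M^5)$ representatives, and each round lies in $L$ windows. The description therefore has $\tilde O(M^6)$ bits. By Lemmas 15 and 16 and (6),

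$$|F'|=\tilde O(KM^6/p)=\tilde O(nK/M^2).$$

Each element makes at most one mistake in each of the $TK$ trials. So the elements of $F'$ make $\tilde O(nK^2T/M^2)=\tilde O(n)$ mistakes in total.

If $\|o'-o\|_\infty\le1$, then $\langle\gamma_c,v_t(h)+o'\rangle$ is within $6w$ of (5). Thus Lemma 5 applies to every passive trackable element, and each such element makes polylogarithmically many mistakes. The total number of mistakes is $\tilde O(n)$.

### 5.4 Total cost

To check the guesses in one trial, group the passive elements by the set $B^+(\beta)$ at their guess $\beta$. There are at most $2M+1$ groups. A constant number of queries tests whether a whole group, or any part of it, is spanned by this set. Bisection then finds each unspanned element with $O(\log n)$ queries. Do the same for $B^-$. After a mistake, binary search over the prefixes of $B^+$ and $B^-$ finds the safe interval with $O(\log n)$ queries. Over all trials, checking and correcting guesses costs $\tilde O(TKM+n)$ queries.

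Preprocessing takes $O(n)$ queries. The packings and tests in Place and Widen take $\tilde O(TK\kappa|H|)=\tilde O(M^{10.5})$ queries. Finally, $|\mathcal A|=\tilde O(M^8+n/M^4)$ throughout, so the calls to Step take

$$\tilde O(TM^3|\mathcal A|)=\tilde O(M^{12}+n)$$

queries. This proves Lemma 2.

All other work is polynomial. In particular, the vectors of Lemma 11 appear only in the analysis and are never computed.

## 6 MWU analysis

We prove Lemma 5 by combining the weighted majority algorithm [16] with the ellipsoid method. We use the following standard fact [11]. A half of an ellipsoid in $\mathbb R^m$, cut through its center, lies in an efficiently computable ellipsoid with at most $e^{-1/(2m+2)}$ times the original volume.

The learner works in phases. At the start of a phase, each expert has weight $1$ and an ellipsoid equal to the ball of radius $\sqrt m(U+1)$ about the origin. An expert $h$ whose ellipsoid has center $o_h$ proposes $\langle\gamma,v(h)+o_h\rangle$. The learner guesses a weighted median of the proposals.

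Suppose the learner is told that $I$ lies below its guess. Every expert whose proposal was at least the guess has its weight halved, and its ellipsoid is cut by the halfspace $\{o':\langle\gamma,o'\rangle\le\langle\gamma,o_h\rangle\}$. The other case is symmetric. Each mistake multiplies the total weight by at most $3/4$. A phase ends after $\mu$ mistakes, where

$$k=m(2m+2)\ln\big(\sqrt m(U+1)\big),\qquad\mu=\big\lceil3\big(k+\log_2(n+1)\big)\big\rceil.$$

Suppose a complete phase lies inside one block, with expert $h$ and offset $o$. No cut removes a point $o'$ with $\|o'-o\|_\infty\le1$ from the ellipsoid of $h$. That ellipsoid always contains a unit ball, so it is cut at most $k$ times. At the end of the phase, the weight of $h$ is at least $2^{-k}$. However, the total weight is at most $(n+1)(3/4)^\mu<2^{-k}$, a contradiction.

So no block contains a complete phase, and each block has at most $2\mu$ mistakes. The total is at most $2\mu P$, which proves Lemma 5.
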